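# CONDITIONAL QUANTILE NETWORKS WITH NEAREST NEIGHBOUR WIDTHS: THEIR LIMITS, AND A SHARP LOG LOG MOMENT CONDITION FOR LIPSCHITZ DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the compressed network of Kulczycki and Schiøler, each neuron takes its width from its $k$ nearest neighbours in the joint space of the response $w$ and the explanatory variable $v$. The limit of this network is found here for fixed $k$, with independently sampled centres and no subsequent training. For the output weights originally proposed, and a joint density positive almost everywhere on its compact support, the limit is uniform on the sections of that support. After one exponent in the weights is changed, the network is strongly consistent in the integrated sense for every joint density, even if $k=1$. For Lipschitz densities the modified network also converges at almost every $v$, provided that $|w|$ has a finite log log moment. No weaker moment suffices: each one admits a smooth Lipschitz density for which all estimated quantiles diverge at almost every $v$.

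*Keywords:* neural networks, conditional quantile, variable kernel estimators, nearest neighbours, maximal function.

## 1. Introduction

A kernel estimator of conditional quantiles depends on a smoothing parameter, which must decrease at a suitable rate as data accumulate. Designers of neural networks often avoid this choice by letting each neuron take its width from a few neighbouring neurons (MOODY and DARKEN, 1989).

Such a network was constructed in paper (KULCZYCKI and SCHIØLER, 1999). The consistency theorem given there concerns an intermediate estimator with one common width. The network actually applied has individual widths, computed from four nearest neighbours, and the distances involve the response as well as the explanatory variable. The question raised below is what such a network converges to when the number of neurons grows and the number of neighbours does not.

The closest earlier results concern the variable kernel density estimator (BREIMAN et al, 1977). Its $L^1$ consistency for all densities is established in paper (DEVROYE, 1985), with a growing number of neighbours. Growth is also required by nearest neighbour estimators of conditional distributions (STONE, 1977; BÉNÉZET et al, 2025), whose weights do not depend on the responses. For a fixed number of neighbours, limit theorems are known for global quantities. Suitably scaled sums of powers of neighbour distances converge to integrals of powers of the density (PENROSE and YUKICH, 2009). A mutual information estimator using joint-space distances in the marginal spaces (KRASKOV et al, 2004) is proved consistent in article (GAO et al, 2018). A conditional quantile, however, is evaluated at a given value of the explanatory variable, where those laws do not apply. Among regression estimators without a smoothing parameter, the Hilbert kernel estimator converges pointwise in probability, but not with probability one (DEVROYE et al, 1998).

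Section 2 collects the tools. Section 3 contains three theorems: the first identifies the limit, and the other two give the sharp moment condition for almost everywhere convergence among Lipschitz densities. An example follows in Section 4 and concluding remarks in Section 5. The proofs form the appendix.

## 2. Mathematical Preliminaries

Let $(w,v)$ take values in $\mathbb R\times\mathbb R^d=\mathbb R^D$, $D=d+1$, and have a distribution $P$ with density $h$. The distribution $P_v$ of $v$ has the density $f(v)=\int h(w,v)\,dw$. Where $0<f(v)<\infty$, put
$$F(t|v)=\frac1{f(v)}\int_{-\infty}^t h(w,v)\,dw. \tag{1}$$
Convergence of distribution functions implies convergence of every quantile which is unique for the limit, so it is enough to estimate the function (1).

Let $z_i=(w_i,v_i)$, $i=1,2,\dots$, be independent with distribution $P$, and fix an integer $k\ge1$. For $n\ge k+2$ denote by $R_{i1}\le\dots\le R_{ik}$ the Euclidean distances from $z_i$ to its $k$ nearest neighbours among $z_1,\dots,z_n$, and set
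$$\rho_i=\frac1k(R_{i1}+\dots+R_{ik}). \tag{2}$$
Below, $B(z,r)$ is an open ball, $\omega$ is the volume of the unit ball in $\mathbb R^D$, and $C,c$ are positive constants which may change from line to line. The variable of integration in $\mathbb R^D$ is written $z=(w,y)$. Three known facts will be needed.

First, in a finite subset of $\mathbb R^D$ with distinct pairwise distances, each point is among the $k$ nearest neighbours of at most $C(D)k$ others (STONE, 1977). The sample has distinct distances with probability one (w.P.1).

Second, the widths have a convenient representation. Let $\Gamma_1<\Gamma_2<\dots$ be the partial sums of independent standard exponential variables. Then $U_l=\Gamma_l/\Gamma_n$, $l\le k$, are distributed as the $k$ smallest of $n-1$ independent uniform variables. Put $Q_z(u)=\inf\{r:P(B(z,r))\ge u\}$. Given $z_1=z$, the width $\rho_1$ is distributed as
$$r_n(z)=\frac1k\sum_{l=1}^kQ_z(U_l). \tag{3}$$
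By the Lebesgue differentiation theorem, for $P$-almost every $z$,
$$n^{1/D}r_n(z)\to\xi\,h(z)^{-1/D}\quad\text{w.P.1},\qquad \xi=\frac1k\sum_{l=1}^k(\Gamma_l/\omega)^{1/D}. \tag{4}$$

Third, let $Mg(v)$ be the supremum of the averages of a function $g\ge0$ over the balls in $\mathbb R^d$ centred at $v$. The convolution of $g$ with a radially decreasing probability density is at most $Mg$. For $g,\zeta\ge0$ and $\lambda>0$ (FEFFERMAN and STEIN, 1971),
$$\int_{\{M\zeta>\lambda\}}g\le\frac {C(d)}\lambda\int\zeta\,Mg. \tag{5}$$
The case $g\equiv1$ is the Hardy–Littlewood inequality, by which $Mf<\infty$ almost everywhere. Let $\nu\ge2$ and $\nu'=\nu/(\nu-1)$. Applying (5) to $\zeta 1_{\{\zeta>\lambda/2\}}$ at the level $\lambda/2$ and integrating against $\nu'\lambda^{\nu'-1}d\lambda$ gives
$$\int(M\zeta)^{\nu'}g\le C_0\,\nu\int\zeta^{\nu'}Mg, \tag{6}$$
where $C_0$ depends only on $d$.

## 3. Neural Networks with Nearest Neighbour Widths

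Let $S(x)=1/(1+e^{-x})$ and $\phi(x)=\exp(-|x|^2)$. For a real exponent $s$ consider the network
$$F_n^s(t|v)=\frac{\displaystyle\sum_{i=1}^n\rho_i^s\,S\Big(\frac{t-w_i}{\rho_i}\Big)\,\phi\Big(\frac{v-v_i}{\rho_i}\Big)}{\displaystyle\sum_{i=1}^n\rho_i^s\,\phi\Big(\frac{v-v_i}{\rho_i}\Big)}. \tag{7}$$
Its quantile $q_n^s(p,v)$ of order $p\in(0,1)$ is the unique solution $t$ of $F_n^s(t|v)=p$.

For $d=1$ and $s=1$ this is the network given by Eqs. (32) and (37) of paper (KULCZYCKI and SCHIØLER, 1999) in its initial state: the centres are drawn without replacement from an independent training sample, and the coefficients called $\alpha_i$ there equal $1/n$. The self organising and supervised stages which follow in that paper are not analysed here.

**THEOREM 1** *Let $k\ge1$ and $-d\le s\le1$. If $s>-d$, assume that the support of $P$ is compact and that $h>0$ almost everywhere on it. Define, with the convention $0^0=0$,*
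$$F^s(t|v)=\frac{\int_{-\infty}^t h(w,v)^{(1-s)/D}\,dw}{\int_{-\infty}^\infty h(w,v)^{(1-s)/D}\,dw}. \tag{8}$$
*Then*
$$\Delta_n=\int\sup_t|F_n^s(t|v)-F^s(t|v)|\,dP_v(v)\to0\quad\text{in probability}. \tag{9}$$
*For $s=-d$ the limit is $F$, and for every density $h$ and every $\varepsilon>0$*
$$\Pr(\Delta_n>\varepsilon)\le\exp(-cn\varepsilon^2)\quad\text{for all sufficiently large }n, \tag{10}$$
*where $c$ depends only on $k$ and $d$. In this case $\Delta_n\to0$ w.P.1.* ∎

For $s=1$ the limit is uniform on $\{w:h(w,v)>0\}$, whatever the shape of the density. The reason is that the integral of the $i$-th term of the denominator in (7) is then proportional to $\rho_i^D$, the volume which that neuron occupies. For $s=-d$ all these integrals are equal. A fixed $k$ suffices because the widths are of order $n^{-1/D}$, so that about $n^{1/D}$ neurons, spread along the $w$ axis, respond to a given $v$.

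From now on $F_n$ and $q_n$ refer to $s=-d$. A quantile is used at an observed value of $v$, so it is natural to ask whether the integral in (9) can be removed. Write $\mathrm{LL}(x)=\log\log(e^e+x)$.

**THEOREM 2** *Let $k\ge1$, let the density $h$ be Lipschitz on $\mathbb R^D$, and assume that*
$$E\,\mathrm{LL}(|w|)<\infty. \tag{11}$$
*Then for $P_v$-almost every $v$*
$$\sup_t|F_n(t|v)-F(t|v)|\to0\quad\text{w.P.1}, \tag{12}$$
*and $q_n(p,v)$ converges w.P.1 to the conditional quantile of order $p$ whenever the latter is unique.* ∎

Quantiles exist without any moments, and Theorem 1 needs none for this network. Nevertheless the function in condition (11) cannot be replaced by one of smaller order.

**THEOREM 3** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(x)=o(\log\log x)$ as $x\to\infty$. There is an infinitely differentiable Lipschitz density $h$, for which $v$ is standard normal and $E\,\Phi(|w|)<\infty$, with the following property. For every $k\ge1$ and almost every $v$ there is a nonrandom sequence $n_m\to\infty$ such that, w.P.1,*
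$$q_{n_m}(p,v)\to+\infty\quad\text{for all }p\in(0,1). \tag{13}$$
∎

In this example $F(t|v)$ is continuous everywhere, which is all that the earlier theorem for a common width requires of the distribution. The divergence is caused by the individual widths. Different ranges of $w$ are smoothed in $v$ at different scales, and at a suitable sample size their errors at a given $v$ add up. The plan of summing blocks, each of which is large at most points for an index depending on the point, goes back to the divergent Fourier series of paper (KOLMOGOROV, 1923).

## 4. Numerical Example

The test model of paper (KULCZYCKI and SCHIØLER, 1999) is
$$w=\sin v+(0.1v^2+1)\,e, \tag{14}$$
with independent $v$ and $e$, uniform on $[-5,5]$ and $[-0.5,0.5]$ respectively. Its conditional distributions are uniform, so $F^s=F$ for every $s\in[-1,1]$. The limits in this model therefore do not distinguish the exponents.

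Now let $e$ have the density $2x+1$ on $[-0.5,0.5]$. Theorem 1 still applies, and the quantile of order $p$ of the limit (8) equals
$$\sin v+(0.1v^2+1)\big(p^{2/(3-s)}-0.5\big). \tag{15}$$
The true conditional probability that $w$ falls below this value is $p^{4/(3-s)}$. The following values are computed from this formula.

| order $p$ | $s=-1$ | $s=0$ | $s=1$ |
|---|---|---|---|
| 0.2 | 0.200 | 0.117 | 0.040 |
| 0.5 | 0.500 | 0.397 | 0.250 |
| 0.8 | 0.800 | 0.743 | 0.640 |

With $s=1$ the network thus reports, in the limit, the lower quartile as the median.

## 5. Conclusion

The limit of the conditional quantile network with independently sampled centres and nearest neighbour widths has been determined. Among the weights $\rho_i^s$ with $-d\le s\le1$, only $\rho_i^{-d}$ gives consistency for all joint densities. It does so in the integrated sense with any fixed number of neighbours. For Lipschitz densities, a log log moment of the response gives convergence at almost every point, and no moment of smaller order does. The effect of self organising and supervised training on these limits remains open.

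## Appendix

(Proofs of Theorems 1–3)

### A.1. Notation and Two General Lemmas

The probability densities $K_r(x)=\pi^{-d/2}r^{-d}\phi(x/r)$ satisfy
$$K_r(x)\le C(r+|x|)^{-d}e^{-|x|^2/(2r^2)},\qquad \|K_r-K_{r'}\|_1\le C|\log(r/r')|. \tag{16}$$
The first bound implies
$$\int\sup_{\sigma\le r\le\sigma'}K_r(x)\,dx\le C\big(1+\log(\sigma'/\sigma)\big). \tag{17}$$
For a continuous function $\psi:(0,\infty)\to[0,\infty)$ and $t\in(-\infty,\infty]$, with $S(\infty)=1$, define
$$G_n^\psi(t,v)=\frac1n\sum_{i=1}^n\psi(n\rho_i^D)\,S\Big(\frac{t-w_i}{\rho_i}\Big)K_{\rho_i}(v-v_i), \tag{18}$$
$$G^\psi(t,v)=\int_{-\infty}^th(w,v)\,E\,\psi\big(\xi^D/h(w,v)\big)\,dw, \tag{19}$$
the last integrand being zero where $h=0$. The superscript is omitted when $\psi\equiv1$.

Fix $\kappa\in(1/D,1/d)$ and put $a_n=n^{-\kappa}$. Let $\tilde G_n^\psi$ be the sum (18) restricted to the terms with $\rho_i\ge a_n$. By (3), with $r_n=r_n(z)$,
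$$E\tilde G_n^\psi(t,v)=E\int h(z)\,1_{\{r_n\ge a_n\}}\,\psi(nr_n^D)\,S\Big(\frac{t-w}{r_n}\Big)K_{r_n}(v-y)\,dz. \tag{20}$$

**LEMMA 1** *If $\psi$ is bounded and $Mf(v)<\infty$, then $\tilde G_n^\psi(t,v)-E\tilde G_n^\psi(t,v)\to0$ w.P.1 for each $t\in(-\infty,\infty]$.*

*Proof.* Delete $z_j$ from the sample and recompute the widths, keeping the numbers $n$ and $a_n$ in the formulas. Besides the $j$-th term, only those terms $i$ change for which $z_j$ was among the $k$ nearest neighbours of $z_i$. There are at most $C$ of them. Deletion cannot decrease a width, so both the old and the new width $r$ of such a term satisfy $|v_i-v_j|\le kr$. If also $r\ge a_n$, then
$$a_n+|v-v_j|\le(k+1)r+|v-v_i|.$$
By (16), the deletion changes $\tilde G_n^\psi(t,v)$ by at most
$$c_j=Cn^{-1}(a_n+|v-v_j|)^{-d}.$$
The sum after deletion does not depend on $z_j$. Hence the $j$-th difference of the martingale $E(\tilde G_n^\psi(t,v)\mid z_1,\dots,z_j)$ is at most $c_j+Ec_j$ in absolute value.

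Put $\varepsilon_n=n^{-1}a_n^{-d}=n^{\kappa d-1}\le1$. Then $c_j\le C\varepsilon_n$ and $Ec_j^2\le Cn^{-2}a_n^{-d}Mf(v)$. The variables $Y_j=(c_j+Ec_j)^2$ are therefore independent, with $Y_j\le C\varepsilon_n$ and $\sum_jEY_j\le C\varepsilon_n$, where $C$ depends on $v$. Expanding the power gives $E(\sum_jY_j)^\nu\le C_\nu\varepsilon_n^\nu$ for each integer $\nu\ge1$. By the square function inequality for martingales (BURKHOLDER, 1973),
$$E|\tilde G_n^\psi(t,v)-E\tilde G_n^\psi(t,v)|^{2\nu}\le C_\nu E\Big(\sum_jY_j\Big)^\nu\le C_\nu'\,n^{-\nu(1-\kappa d)}.$$
This is summable for large $\nu$, and the Borel–Cantelli lemma applies. ∎

**LEMMA 2** *For every density $h$, bounded $\psi$ and $t\in(-\infty,\infty]$,*
$$E\int|G_n^\psi(t,v)-G^\psi(t,v)|\,dv\to0. \tag{21}$$

*Proof.* The expected integral of $G_n^\psi-\tilde G_n^\psi$ is at most $\sup\psi\cdot\Pr(\rho_1<a_n)$. This tends to zero by (4), since $\kappa>1/D$.

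In formula (20) replace the width of the kernel by $\xi(nh(z))^{-1/D}$, and the three factors between $h(z)$ and the kernel by $\psi(\xi^D/h(z))1_{\{w\le t\}}$. By (4), (16) and dominated convergence, the change tends to zero in $L^1(dv)$.

Now fix $\xi$ and round $\xi h(z)^{-1/D}$, in the width only, down to an integer power of $1+\varepsilon$. By (16) this costs at most $C\varepsilon$ in $L^1(dv)$. The resulting function has the form
$$\sum_{l\in\mathbb Z}g_l*K_{n^{-1/D}(1+\varepsilon)^l},\qquad g_l\ge0,\qquad\sum_lg_l(v)=\int_{-\infty}^th\,\psi(\xi^D/h)\,dw,$$
where the functions $g_l$ do not depend on $n$. Each convolution tends to $g_l$ in $L^1$ and $\sum_l\|g_l\|_1\le\sup\psi$, so the series tends to $\sum_lg_l$. Letting $\varepsilon\to0$ and averaging over $\xi$ shows that $E\tilde G_n^\psi\to G^\psi$ in $L^1(dv)$.

Finally put $H_n=(E\tilde G_n^\psi-\tilde G_n^\psi)_+$. Then $E|\tilde G_n^\psi-E\tilde G_n^\psi|=2EH_n$ and
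$$H_n\le\min(H_n,G^\psi)+|E\tilde G_n^\psi-G^\psi|.$$
Lemma 1 and dominated convergence give $E\int H_n\,dv\to0$. ∎

### A.2. Proof of Theorem 1

Put $\theta=(s+d)/D\in[0,1]$ and $\psi(x)=x^\theta$. Since $1-\theta=(1-s)/D$,
$$F_n^s(t|v)=\frac{G_n^\psi(t,v)}{G_n^\psi(\infty,v)},\qquad F^s(t|v)=\frac{G^\psi(t,v)}{G^\psi(\infty,v)}. \tag{22}$$
For $\theta=0$ relation (21) holds by Lemma 2. To extend it to $\theta>0$, let $\mathcal K$ be the compact support of $P$, and let $\psi_T(x)=\min(x,T)^\theta$, $T\ge1$. The functions $G^{\psi_T}$ increase to $G^\psi$, which is integrable in $v$ because $\mathcal K$ is bounded. Moreover,
$$\int(G_n^\psi-G_n^{\psi_T})\,dv\le\sum_i\rho_i^D\,1_{\{n\rho_i^D>T\}}. \tag{23}$$

No point lies in more than $k$ of the balls $B(z_i,R_{ik}/2)$. Indeed, if the $i$-th is the largest of those containing a given point, then all their centres lie in $B(z_i,R_{ik})$, which contains at most $k$ sample points. The sum in (23) is thus at most $C$ times the volume of the union $W_n$ of the balls with $n\rho_i^D>T$. The sets $W_n$ lie in one bounded set.

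If $x\in W_n$, then $B(x,\frac12(T/n)^{1/D})$ contains at most $k$ sample points. For almost every $x\in\mathcal K$, the number of sample points in this ball is asymptotically Poisson with mean $2^{-D}\omega Th(x)>0$. Hence $\limsup_n\Pr(x\in W_n)\to0$ as $T\to\infty$.

For $x\notin\mathcal K$, the event $x\in W_n$ requires $\max_iR_{ik}\ge2\,\mathrm{dist}(x,\mathcal K)$. But $\max_iR_{ik}\to0$ w.P.1, since $\mathcal K$ can be covered by finitely many arbitrarily small balls of positive probability. Integrating over $x$ shows that the expectation of (23) tends to zero as $n\to\infty$ and then $T\to\infty$. Lemma 2 for $\psi_T$ now gives (21) for $\psi$.

For a grid $-\infty=t_0<t_1<\dots<t_J=\infty$, monotonicity in $t$ gives
$$\sup_t|G_n^\psi-G^\psi|(t,v)\le\sum_{j=1}^J|G_n^\psi-G^\psi|(t_j,v)+\max_j\big(G^\psi(t_j,v)-G^\psi(t_{j-1},v)\big).$$
Along nested grids with dense union, the integral of the last term tends to zero by dominated convergence. Consequently
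$$E\Delta_n^*\to0,\qquad\text{where}\quad\Delta_n^*=\int\sup_t|G_n^\psi-G^\psi|(t,v)\,dv.$$
By (22),
$$\sup_t|F_n^s(t|v)-F^s(t|v)|\le\min\Big\{1,\ \frac{2\sup_t|G_n^\psi-G^\psi|(t,v)}{G^\psi(\infty,v)}\Big\}.$$
Since $G^\psi(\infty,v)>0$ wherever $f(v)>0$, this proves (9).

If $s=-d$, then $G(\infty,v)=f(v)$ and $\Delta_n\le2\Delta_n^*$. Deleting a sample point changes at most $C$ terms of (18), and hence changes $\Delta_n^*$ by at most $C/n$. As in Lemma 1, the martingale differences of $\Delta_n^*$ are bounded by $C/n$. The Azuma–Hoeffding inequality (AZUMA, 1967) gives
$$\Pr(\Delta_n^*>E\Delta_n^*+\varepsilon/4)\le\exp(-cn\varepsilon^2).$$
This proves (10) as soon as $E\Delta_n^*\le\varepsilon/4$. ∎

### A.3. Three Pointwise Lemmas

From here on $\psi\equiv1$. Note that a Lipschitz density is bounded.

**LEMMA 3** *If $h$ is bounded, then for almost every $v$, $\sup_t\,(G_n-\tilde G_n)(t,v)\to0$ w.P.1.*

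*Proof.* Write $\sigma_{ij}=|z_i-z_j|$ and let $N\le n\le2N$. If $\rho_i<a_n$ and $z_j$ is the nearest neighbour of $z_i$, then $\sigma_{ij}\le\rho_i<a_N$. The supremum in the statement is therefore at most
$$Z_N(v)=\frac1N\sum_{\substack{i,j\le2N\\ i\ne j}}1_{\{\sigma_{ij}<a_N\}}\sup_{\sigma_{ij}\le r\le a_N}K_r(v-v_i).$$
By (17) and the boundedness of $h$,
$$E\int Z_N\,dv\le CN\int_0^{a_N}\big(1+\log(a_N/\sigma)\big)\sigma^{D-1}d\sigma\le CN^{1-\kappa D}.$$
This is summable over $N=2^j$. Hence for almost every $v$, $Z_{2^j}(v)\to0$ w.P.1. ∎

Put $\gamma=1/(8D)$ and split the mean (20) as
$$E\tilde G_n(t,v)=I_n(t,v)+J_n(t,v), \tag{24}$$
where $I_n$ is the integral over $\{h\ge n^{-\gamma}\}$ and $J_n$ is the integral over $\{h<n^{-\gamma}\}$.

**LEMMA 4** *If $h$ is Lipschitz and $f(v)<\infty$, then $I_n(t,v)\to G(t,v)$ for every $t\in(-\infty,\infty]$.*

*Proof.* The event $U_k>n^{-1/2}$ has probability $O(e^{-\sqrt n/2})$, and the kernel in (20) is at most $a_n^{-d}\le n$. This event may therefore be discarded.

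Let $h(z)\ge n^{-\gamma}$. Within distance $n^{-2\gamma}$ of $z$ the density equals $h(z)(1+O(n^{-\gamma}))$. In particular,
$$P(B(z,n^{-3\gamma}))\ge cn^{-3/8-\gamma}>n^{-1/2}$$
for large $n$. It follows from (3) that, uniformly in such $z$ and on the retained event,
$$r_n(z)\le n^{-3\gamma},\qquad r_n(z)=(1+O(n^{-\gamma}))\,\xi\,(\Gamma_nh(z))^{-1/D}. \tag{25}$$
By (16), the points with $|y-v|>n^{-2\gamma}$ contribute at most $Cn^{2\gamma d}\exp(-n^{2\gamma}/2)$, which tends to zero.

At the remaining points, $h(w,y)$ and $r_n(w,y)$ agree up to factors $1+O(n^{-\gamma})$ with $h(w,v)$ and $r'=\xi(\Gamma_nh(w,v))^{-1/D}$, neither of which depends on $y$. If $(1+\varepsilon)^{-1}\le r/r'\le1+\varepsilon$, then
$$(1+\varepsilon)^{-2d}K_{r'/(1+\varepsilon)}\le K_r\le(1+\varepsilon)^{2d}K_{(1+\varepsilon)r'}.$$
Thus the integral over $y$ is at most $2h(w,v)$ for all $n$ beyond a nonrandom threshold. If $h(w,v)>0$, then w.P.1 $r'$ is of exact order $n^{-1/D}$, and the restrictions $h\ge n^{-\gamma}$, $r_n\ge a_n$, $U_k\le n^{-1/2}$ are eventually satisfied. For $w\neq t$ the integral over $y$ therefore tends to $h(w,v)1_{\{w<t\}}$ w.P.1. Dominated convergence completes the proof. ∎

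**LEMMA 5** *Let $g\ge0$ on $\mathbb R^D$ satisfy $\int g\le1$, and put $\bar g(y)=\int g(w,y)\,dw$. Let $r(z)>0$ be any measurable, possibly random, function, and set $X(v)=E\int g(z)K_{r(z)}(v-y)\,dz$. Then for $\nu\ge2$ and $\mu>0$*
$$\int_{\{M\bar g\le\mu\}}X^\nu\,dv\le(C_0\nu\mu)^{\nu-1}. \tag{26}$$

*Proof.* Let $\zeta\ge0$ vanish outside $\{M\bar g\le\mu\}$, with $\|\zeta\|_{\nu'}=1$. Since $K_r*\zeta\le M\zeta$ for every $r$, Hölder's inequality and (6) give
$$\int X\zeta\le\int\bar g\,M\zeta\le\Big(\int(M\zeta)^{\nu'}\bar g\Big)^{1/\nu'}\le(C_0\nu\mu)^{1/\nu'}.$$
Taking the supremum over $\zeta$ and raising to the power $\nu$ yields (26). ∎

### A.4. Proof of Theorem 2

For every $t$,
$$J_n(t,v)\le X_n(v)=E\int_{\{h<n^{-\gamma}\}}h(z)K_{r_n(z)}(v-y)\,dz.$$
It will be shown that $X_n\to0$ almost everywhere.

The vector $(U_1,\dots,U_k)$ has the density $(n-1)\cdots(n-k)(1-u_k)^{n-1-k}$ on $0<u_1<\dots<u_k<1$. For $2k\le N\le n\le2N$ this is at most $4^k$ times the corresponding density for $N$. By (3), $X_n\le4^kX_N$, so only the values $N=2^j$ need to be considered.

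For such $N$ put
$$f_j(y)=\int h(w,y)1_{\{h(w,y)<N^{-\gamma}\}}dw,\qquad g_j(y)=\int_{|w|>N^{\gamma/2}}\mathrm{LL}(|w|)\,h(w,y)\,dw.$$
Splitting the first integral at $|w|=N^{\gamma/2}$ gives
$$f_j\le2N^{-\gamma/2}+g_j/\mathrm{LL}(N^{\gamma/2}).$$
The functions $g_j$ decrease with $j$, and $\|g_j\|_1\to0$ by (11). The Hardy–Littlewood inequality therefore shows that $Mg_j\to0$ almost everywhere. Since $\mathrm{LL}(N^{\gamma/2})\sim\log j$, the numbers $\nu_j=2+2\log j$ satisfy
$$\nu_j\,Mf_j(v)\to0\quad\text{for almost every }v. \tag{27}$$

Let $\varepsilon>0$. By Lemma 5 with $\nu=\nu_j$ and $\mu=\varepsilon/\nu_j$, the set
$$\{v:\ X_{2^j}(v)>eC_0\varepsilon,\ \ \nu_jMf_j(v)\le\varepsilon\}$$
has Lebesgue measure at most $e^{-\nu_j}/(C_0\varepsilon)\le j^{-2}/(C_0\varepsilon)$. Almost every $v$ lies in only finitely many of these sets. Together with (27), this gives $\limsup_jX_{2^j}\le eC_0\varepsilon$ almost everywhere. As $\varepsilon$ is arbitrary, $X_n\to0$ almost everywhere.

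By (24) and Lemmas 1, 3 and 4, for almost every $v$, w.P.1, $G_n(t,v)\to G(t,v)$ for all rational $t$ and for $t=\infty$. Where $0<f(v)<\infty$, formula (22) gives $F_n(t|v)\to F(t|v)$ for rational $t$. The limit is a continuous distribution function, so the convergence is uniform in $t$. ∎

### A.5. Proof of Theorem 3

*Construction of a block.* For an integer $L\ge8$ put
$$\tau=L^{-2},\qquad\Lambda=4^L,\qquad\delta_j=\Lambda^{4^{L-j}-4^L}\quad(j=0,\dots,L).$$
Thus $\delta_0=1$ and each ratio $\delta_{j-1}/\delta_j$ is a positive power of 2. By smoothing a square wave, choose an infinitely differentiable function $\chi_0:\mathbb R\to[0,1]$ of period 1 such that
$$\chi_0(x+\tfrac12)=1-\chi_0(x),\qquad\chi_0=1\ \text{ on }[\tau,\tfrac12-\tau],\qquad|\chi_0'|\le C/\tau.$$
Let $\chi_1=1-\chi_0$. For a word $b\in\{0,1\}^L$ define
$$g_b(x)=\prod_{j=1}^L\chi_{b_j}(x/\delta_j),\qquad H(b)=3\sum_{j=1}^Lb_j4^{L-j},\qquad\ell_b=\Lambda^{4^L+DH(b)}. \tag{28}$$
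Then $\sum_bg_b=1$. The product of the factors of $g_b$ with indices $j,\dots,L$ has period $\delta_j$ and mean $2^{j-1-L}$. This follows by downward induction, because a shift by $\delta_j/2$ interchanges $\chi_0$ and $\chi_1$ in the $j$-th factor and preserves the later factors.

Let $u$ be the standard normal density on $\mathbb R^d$, and let $v^{(1)}$ denote the first coordinate of $v$. Let $\eta$ be an infinitely differentiable probability density which vanishes outside $[0,1]$ and equals 1 on $[\frac14,\frac34]$. A block of order $L$ and mass $\lambda$ is the function
$$\lambda\,u(v)\sum_bg_b(v^{(1)})\,\frac1{\ell_b}\,\eta\Big(\frac{w-t_b}{\ell_b}\Big), \tag{29}$$
where the intervals $[t_b,t_b+\ell_b]$ do not overlap. Its integral over $w$ is $\lambda u(v)$.

*The density.* Take blocks of increasing orders $L_m\ge8^m$ and masses $\lambda_m=2^m/L_m$, $m\ge1$. Lay their intervals end to end, block after block, starting from the point 1. Let $h$ be the sum of these blocks and of $(1-\sum_m\lambda_m)u(v)\eta(w)$. Since $\sum_m\lambda_m\le\frac13$, this is a density, with $f=u$ and $w\ge0$.

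The sum is locally finite, so $h$ and $F(t|v)$ are infinitely differentiable. The terms occupy nonoverlapping intervals of $w$, and $|g_b'|\le CL^3/\delta_L\le C\ell_b$. Hence $h$ is Lipschitz.

The $m$-th block ends before $1+m2^L\Lambda^{(D+1)4^L}\le\exp\exp(C_1L)$, where $L=L_m$ and $C_1$ depends only on $d$. By the assumption on $\Phi$, the orders can be chosen so that $\Phi(\exp\exp(C_1L_m))\le4^{-m}L_m$. Then
$$E\,\Phi(|w|)\le\Phi(1)+\sum_m2^{-m}<\infty.$$

*The numerator converges.* Fix $t<\infty$. If $r_n\ge1$, the kernel is at most 1. If $r_n<1$, then $S((t-w)/r_n)\le\min(1,e^{t-w})$. By (17),
$$J_n(t,v)\le P(\{h<n^{-\gamma}\})+Cn^{-\gamma}\log n\int_0^\infty\min(1,e^{t-w})\,dw\to0.$$
Lemmas 1, 3 and 4 now show that for almost every $v$
$$G_n(t,v)\to G(t,v)<\infty\quad\text{w.P.1}. \tag{30}$$

*Regular points.* Given $v$ and $L$, put $x=v^{(1)}$. Let $b_j^*=0$ if the fractional part of $x/\delta_j$ is less than $\frac12$, and $b_j^*=1$ otherwise. Call $v$ regular for $L$ if

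1. each $x/\delta_j$, $1\le j\le L$, is at distance at least $2\tau$ from $\frac12\mathbb Z$,
2. at least $L/4$ of the digits $b_j^*$ are zero.

The $b_j^*$ are binary digits of $x$ in distinct positions, so they are independent and symmetric when $x$ is uniform on a unit interval. By Chebyshev's inequality, the values of $x$ in such an interval which violate one of the conditions have measure at most $8\tau L+4/L=12/L$. Since $\sum_m1/L_m<\infty$, almost every $v$ is regular for all sufficiently large $L_m$.

Fix such a $v$. Consider the $m$-th block, write $L=L_m$ and $\lambda=\lambda_m$, and set
$$n=n_m=\big\lceil\ell_{b^*}\Lambda^{D4^L}/\lambda\big\rceil. \tag{31}$$
Constants below may depend on $v$ and $k$, but not on $m$.

*The scales.* Call a word $b$ active if it first differs from $b^*$ at a position $j$ where $b_j^*=0$ and $b_j=1$. For such a word put $\mu_b=2^{j-1-L}$. Each zero digit $b_j^*$ gives $2^{L-j}$ active words, so
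$$\sum_{b\ \text{active}}\mu_b\ge L/8. \tag{32}$$
Define $\sigma_b=(\ell_b/(n\lambda\mu_b))^{1/D}$. From (28), (31) and $2\le1/\mu_b\le2^L$ it follows that
$$\Lambda^{H(b)-H(b^*)-4^L}\le\sigma_b\le2^L\Lambda^{H(b)-H(b^*)-4^L}.$$
Since $3\sum_{i=j+1}^L4^{L-i}=4^{L-j}-1$,
$$2\cdot4^{L-j}+1\le H(b)-H(b^*)\le4^{L-j+1}-1.$$
Consequently
$$4^L\delta_j\le\sigma_b\le2^{-L}\delta_{j-1}. \tag{33}$$
A kernel of width $\sigma_b$ thus resolves the digits in which $b$ agrees with $b^*$ before position $j$, and averages over all the others.

*The denominator diverges.* For active $b$ consider the pairwise disjoint sets
$$\Omega_b=\{(w,y):\ \tfrac38\le(w-t_b)/\ell_b\le\tfrac58,\ \ |y-v|\le\sigma_b\}.$$
Fix $A\ge1$ with $\omega u(v)A^{-D}<\frac12$ and $\omega u(v)A^D>3$. For large $m$, inequality (33) gives $(A+1)\sigma_b\le\tau\delta_{j-1}$. Within distance $A\sigma_b$ of $\Omega_b$, therefore, the factor $\eta$ in (29) equals 1, the first $j-1$ factors of $g_b$ equal 1 by regularity, and $u(y)=(1+o(1))u(v)$.

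The product of the remaining factors of $g_b$ is nonnegative and has mean $\mu_b$ on every coordinate cube of side $\delta_j$. Since $\delta_j/\sigma_b\le4^{-L}$, a ball of radius comparable to $\sigma_b$ is approximated from inside and outside by unions of such cubes, with relative error $o(1)$ in volume. Hence, as $m\to\infty$,
$$P(\Omega_b)\ge c\lambda\mu_b\sigma_b^d,\qquad nP(B(z,r))=(1+o(1))\,\omega u(v)\,(r/\sigma_b)^D, \tag{34}$$
uniformly in active $b$, in $z\in\Omega_b$ and in $r\in[\sigma_b/A,A\sigma_b]$.

The probability of the event $\{1\le nU_1,\ nU_k\le2\}$ tends to a positive limit. On this event, for large $m$, formulas (3) and (34) give $\sigma_b/A\le r_n(z)\le A\sigma_b$ for all $z\in\Omega_b$. Thus $K_{r_n(z)}(v-y)\ge c\sigma_b^{-d}$ on $\Omega_b$. On the same event $r_n(z)\ge(n\omega\sup h)^{-1/D}\ge a_n$ for large $m$. Inserting these bounds in (20) and using (32) and (34) yields
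$$E\tilde G_{n_m}(\infty,v)\ge c\lambda_m\sum_{b\ \text{active}}\mu_b\ge\frac c8\,\lambda_mL_m=\frac c8\,2^m.$$

By Lemma 1, $G_{n_m}(\infty,v)\ge\tilde G_{n_m}(\infty,v)\to\infty$ w.P.1. Together with (22) and (30), this shows that for almost every $v$, w.P.1, $F_{n_m}(t|v)\to0$ for every integer $t$. Every quantile $q_{n_m}(p,v)$ therefore tends to $+\infty$. ∎
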